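# Sharp Condition-Number Exponents for Block Coordinate Gradient Descent in Covariance Selection with Prescribed Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the dual of the $\ell_1$-penalized covariance selection problem with a common penalty parameter and a prescribed pattern of zeros. Yun, Tseng, and Toh proposed a block coordinate gradient descent (BCGD) method that updates one row and column at a time. They proved an iteration bound quadratic in a condition number $\kappa$ and asked whether it can be sharpened. We determine the worst-case growth in $\kappa$ for every fixed pattern, at a fixed small accuracy and with initial error at most one. Their diagonally scaled method needs $\Theta(\kappa^2)$ iterations if the pattern admits a positive semidefinite matrix with unit diagonal that violates the strong Arnold property. It needs $O(1)$ iterations if the prescribed zeros form a single clique, and $\Theta(\kappa)$ in all other cases. Exact column minimization, as in the graphical lasso, needs $O(1)$ iterations if the pattern is a split graph and $\Theta(\kappa)$ otherwise. For a pattern that is not split, every row-column method with Armijo descent needs $\Omega(\kappa)$ iterations, and every row-column method with feasible positive definite iterates needs $\Omega(\sqrt\kappa)$. These lower bounds hold for any order of the columns. The constants may depend on the dimension and the pattern.

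**Key words.** Block coordinate gradient descent, complexity, condition number, covariance selection, graphical lasso, lower bound, split graph, strong Arnold property

## 1 Introduction

In a Gaussian graphical model, conditional independences are zeros of the inverse covariance matrix. When some of these zeros are known in advance, the matrix can be estimated from a sample covariance $S\succeq0$ by solving

$$\max_{Y\succ0}\ \log\det Y-\langle S,Y\rangle-\rho\sum_{i,j}|Y_{ij}|\quad\text{s.t.}\quad Y_{ij}=0\ \ \forall(i,j)\in V. \tag{1}$$

Here $\rho\ge0$, and $V$ is a symmetric set of off-diagonal positions. Up to an additive constant, the dual problem is

$$\min_{X\succ0}\ f(X):=-\log\det X\quad\text{s.t.}\quad|X_{ij}-S_{ij}|\le\rho\ \ \forall(i,j)\notin V. \tag{2}$$

For $V=\emptyset$, Banerjee, El Ghaoui, and d'Aspremont [1] minimized (2) over one row and column at a time. Friedman, Hastie, and Tibshirani [6] developed this into the graphical lasso. For $\rho=0$, the same iteration is the neighbourhood coordinate descent studied by Højsgaard and Lauritzen [8].

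Yun, Tseng, and Toh [15] replaced the column minimization by one scaled gradient step costing $O(n^2)$ operations. Their BCGD method treats the constraints in $V$ directly, and its numerical advantage appeared on constrained instances. Suppose that $\underline\zeta I\preceq X\preceq\bar\zeta I$ on the initial level set, and put $\kappa=\bar\zeta/\underline\zeta$. For the identity scaling they obtained $\epsilon$-optimality in $O(n^3\kappa^2/\epsilon)$ iterations, whatever the pattern $V$. Their implementation uses a diagonal scaling. They asked whether the complexity bound can be sharpened, and they raised the possibility of Gauss-Southwell selection.

The factor $\kappa^2$ bounds the condition number of $\nabla^2f$ on the level set. It enters the rate of the proximal gradient method of Guillot et al. [7] and general bounds for cyclic methods such as [10]. Sun and Ye [14] proved sharp lower bounds for cyclic coordinate descent on general quadratics, but these do not apply to the special Hessians and overlapping blocks of (2). Zhao and Freund [16] showed that the Frank-Wolfe method for a logarithmically homogeneous barrier has an $O(1/\epsilon)$ bound free of condition numbers. Our use of local norms follows their work and the theory of self-concordance [13].

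In this paper, we show that the correct power of $\kappa$ is determined by the graph $\Gamma$ whose edges are the pairs in $V$. This is the complement of the graph of the model. We write BCGD-D for the diagonally scaled method of [15], with stepsizes at most one, and BCGD-E for exact column minimization. Table 1 gives the result; the graph classes are defined in Section 2.

**Table 1:** The exponent $q$ in the worst-case iteration count $\kappa^q$, for fixed $V$, fixed $\epsilon\le10^{-3}$, initial error at most one, and a start whose diagonal is at its upper bound. Exponent 0 means that the count is bounded in $\kappa$.

| Type | Graph $\Gamma$ | BCGD-D | BCGD-E | Shortest row-column sequence |
|---|---|---|---|---|
| I | one clique and isolated vertices | 0 | 0 | 0 |
| II | split, not of type I | 1 | 0 | 0 |
| III | stress-free, not split | 1 | 1 | 1/2 |
| IV | has a stress | 2 | 1 | 1/2 |

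The upper bounds for the two methods are global and hold under the Gauss-Seidel rule; see Theorem 3.1. The lower bounds hold from the usual start $S+\rho I$ and for any column order, so no Gauss-Southwell choice of columns improves an exponent; see Theorem 4.1. Under the Gauss-Seidel rule we also obtain the matching factor $\log(1/\epsilon)$; see Theorem 4.2. Type IV contains almost all patterns, and every decomposable model that is not split.

A stress is a failure of the strong Arnold property of Colin de Verdière [2]. Laurent and Varvitsiotis [9] related this property to nondegeneracy in matrix completion, and Lin [11] gave combinatorial conditions that guarantee it. Our classification also resembles Matúš's description [12] of the graphs on which different Markov properties coincide. To our knowledge, neither subject has previously been related to the condition-number dependence of these methods.

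Section 2 describes the methods and the four types. Sections 3 and 4 prove the upper and lower bounds. Section 5 assembles the classification and identifies the types of common patterns. Section 6 lists open questions.

In our notation, $\langle A,B\rangle=\operatorname{tr}(AB^T)$ and $\|\cdot\|$ is the Frobenius norm. The unit vectors are $\mathbf e_j$, and $\mathbf 1$ is a vector of ones. For $X\succ0$ and symmetric $D$, we put $\|D\|_X=\|X^{-1/2}DX^{-1/2}\|$. "Feasible" includes positive definite. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $n$, $V$, and the parameter $T$ of the Gauss-Seidel rule. The path and the cycle on $m$ vertices are $P_m$ and $C_m$, and $2K_2$ consists of two disjoint edges. A hole is an induced cycle of length at least four.

## 2 Row-Column Methods and Zero Patterns

In this section, we define the methods and the graph classes, and we record the basic estimates for one iteration.

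An *instance* consists of $S\succeq0$, $\rho\ge0$, and a feasible $X^0$ with $X^0_{ii}=S_{ii}+\rho$ for all $i$. Its level set $\mathcal X^0=\{X\text{ feasible}\mid f(X)\le f(X^0)\}$ is compact. We define $\kappa=\bar\zeta/\underline\zeta$ using the best eigenvalue bounds on $\mathcal X^0$. The solution of (2) is $X^*$, and $e^k=f(X^k)-f(X^*)$.

A *row-column sequence* is a sequence of feasible matrices in which each difference $\Delta^k=X^{k+1}-X^k$ is supported on one row and the corresponding column. It satisfies the *Armijo condition* with $\sigma\in(0,1)$ if

$$f(X^k)-f(X^{k+1})\ge\sigma\langle(X^k)^{-1},\Delta^k\rangle\quad\forall k. \tag{3}$$

This is the descent condition of [15], for any choice of Hessian approximations. The sequence follows the *Gauss-Seidel rule* if every $T$ consecutive iterations select every column. The cyclic order has $T=n$.

Suppose that column $j$ is selected at $X$. Put $Y=X^{-1}$, $y=Y\mathbf e_j$, and $Q=Y_{jj}Y-yy^T$. Then $Q\succeq0$, and its kernel is spanned by $\mathbf e_j$. Since $Y_{jj}>0$, both methods leave the diagonal at its upper bound. A step therefore has the form $\Delta=d\mathbf e_j^T+\mathbf e_jd^T$ with $d_j=0$, and

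$$\frac{\det(X+\Delta)}{\det X}=1+\pi(d),\qquad\pi(d):=2y^Td-d^TQd.$$

The matrix $X+\Delta$ is positive definite exactly when $1+\pi(d)>0$. Call $d$ *admissible* if $d_j=0$ and $|X_{ij}+d_i-S_{ij}|\le\rho$ for all $(i,j)\notin V$.

**BCGD-D.** Let $p$ maximize $2y^Tp-\sum_iY_{ii}Y_{jj}p_i^2$ over admissible vectors. Set $d=\alpha p$, where $\alpha=\min\{1,\ y^Tp/p^TQp\}$. If $p=0$, set $d=0$.

**BCGD-E.** Let $d$ maximize $\pi$ over admissible vectors.

BCGD-D is the method of [15, Section 6.1] with its limited minimization rule. We omit only the safeguard that clips $Y_{jj}$ to $[10^{-10},10^{10}]$.

We use two standard facts. The Cauchy-Schwarz inequality gives

$$|a^TDb|\le\|D\|_X\,(a^TXa)^{1/2}(b^TXb)^{1/2}. \tag{4}$$

Next, for $X\succ0$ and $X+D\succ0$, let

$$\psi(X,D):=f(X+D)-f(X)+\langle X^{-1},D\rangle=\sum_i\big(\mu_i-\log(1+\mu_i)\big),$$

where the $\mu_i$ are the eigenvalues of $X^{-1/2}DX^{-1/2}$. With $t=\|D\|_X$, we have

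$$\psi\ge\frac{t^2}{2(1+t)},\qquad t\le2\psi+\sqrt{2\psi},\qquad\psi\le t^2\ \text{ if }t\le\tfrac12. \tag{5}$$

The following lemma bounds a step by the decrease that it produces.

**Lemma 2.1** *Suppose that a step of BCGD-D or BCGD-E decreases $f$ by $g\le1$. Then $g\ge0$, (3) holds for this step with $\sigma=1/4$, and $\|\Delta\|_X^2\le20g$. For BCGD-D, moreover,*

$$\sum_iY_{ii}Y_{jj}d_i^2\le2g,\qquad\sum_iY_{ii}Y_{jj}p_i^2\le y^Tp\le2ng. \tag{6}$$

**Proof.** We have $d^TQd\le y^Td$. For BCGD-E this is optimality along the segment $[0,d]$, and for BCGD-D it follows from the choice of $\alpha$. Hence

$$0\le d^TQd\le y^Td\le\pi(d)=\exp(g)-1\le2g.$$

The first assertions follow from $\langle Y,\Delta\rangle=2y^Td$ and

$$\|\Delta\|_X^2=2(y^Td)^2+2Y_{jj}\,d^TYd=4(y^Td)^2+2d^TQd. \tag{7}$$

For BCGD-D, optimality of $p$ gives $\sum_iY_{ii}Y_{jj}p_i^2\le y^Tp$. Since $\alpha\le1$, the first inequality in (6) follows. Also $p^TQp\le Y_{jj}\,p^TYp\le n\sum_iY_{ii}Y_{jj}p_i^2$. Thus $\alpha\ge1/n$, and $y^Tp\le n\,y^Td\le2ng$. ∎

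A graph is *split* if its vertices can be partitioned into a clique and an independent set. By a theorem of Földes and Hammer [5], this holds if and only if it has no induced $2K_2$, $C_4$, or $C_5$. In particular, split graphs are chordal, that is, they have no holes.

A *stress* of $\Gamma$ is a pair $(A,W)$ of symmetric matrices such that

$$A\succeq0,\quad A_{ii}=1\ \ \forall i,\quad A_{ij}=0\ \ \forall(i,j)\in V,\quad W\ne0\text{ is supported on }V,\quad AW=0.$$

Thus $A$ violates the strong Arnold property for the graph of the model, in the form used in [9]. Writing $A$ as a Gram matrix, a stress consists of unit vectors $v_i$, orthogonal along the edges of $\Gamma$, and edge weights, not all zero, with

$$\sum_iW_{ij}v_i=0\quad\forall j. \tag{8}$$

The next lemma shows that the four types in Table 1 partition all graphs.

**Lemma 2.2** *A chordal graph is stress-free.*

**Proof.** Given a stress, consider the subgraph induced by the vertices whose columns in $W$ are nonzero. Every nonempty chordal graph has a vertex $j$ whose neighbours form a clique [4]. For such a vertex of this subgraph, the vectors occurring in (8) are orthonormal. Hence column $j$ of $W$ vanishes, a contradiction. ∎

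## 3 Iteration Complexity: Upper Bounds

In this section, we bound the error by the decrease over a *window* of $T$ consecutive iterations under the Gauss-Seidel rule.

Let $G$ be this decrease, let $X$ be the last iterate of the window, and put $Y=X^{-1}$. With $\Lambda=\operatorname{diag}(Y)^{1/2}$, set $\hat Y=\Lambda^{-1}Y\Lambda^{-1}$ and $\hat D=\Lambda D\Lambda$. We use three norms:

$$|D|_0=\|\hat D\|,\qquad|D|_1=\|\hat Y^{1/2}\hat D\|,\qquad|D|_2=\|\hat Y^{1/2}\hat D\hat Y^{1/2}\|=\|D\|_X.$$

Since $\kappa^{-1}I\preceq\hat Y\preceq nI$,

$$n^{-1/2}|D|_{s+1}\le|D|_s\le\kappa^{1/2}|D|_{s+1},\qquad s=0,1. \tag{9}$$

Each use of the right inequality will cost a factor $\kappa$ in the iteration count. The pattern determines how many uses are needed.

In the next two lemmas we assume $G\le c_0$, where $c_0>0$ is sufficiently small and depends only on $n$, $V$, and $T$. By Lemma 2.1, consecutive iterates then agree within factors $1\pm\sqrt{20G}$ in the semidefinite order. Hence the inverse $Y'$ of any iterate in the window satisfies

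$$|a^T(Y'-Y)b|\lesssim\sqrt G\,(a^TYa)^{1/2}(b^TYb)^{1/2}\quad\forall a,b. \tag{10}$$

The following lemma transfers the optimality conditions of the individual steps to $X$.

**Lemma 3.1** *Suppose that $G\le c_0$, and let $Z$ be feasible.*

**(a)** *For both methods, $|\hat Y_{ij}|\lesssim\sqrt G$ for $(i,j)\in V$, and*

$$Y_{ij}(Z-X)_{ij}\lesssim\sqrt{GY_{ii}Y_{jj}}\ |(Z-X)_{ij}|+G\quad\forall i,j.$$

**(b)** *For BCGD-E, $|\mathbf e_j^TYu|\lesssim(GY_{jj}\,u^TYu)^{1/2}$ whenever $u$ is supported on the neighbours of $j$ in $\Gamma$.*

**(c)** *For BCGD-E, $\langle Y,Z-X\rangle\lesssim\sqrt G\,|Z-X|_1+\sqrt\kappa\,G$.*

**Proof.** The diagonal terms in (a) are nonpositive. For $i\ne j$, we may assume by symmetry that column $j$ was the last of the two to be selected.

Consider BCGD-D. Let $X'$ be the iterate before that step, let $Y'$ be its inverse, and put $w=Y'_{ii}Y'_{jj}$. The subproblem is separable, so

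$$(Y'_{ij}-wp_i)(Z_{ij}-X'_{ij}-p_i)\le0.$$

Taking $Z=X'$ shows that every term of $y^Tp$ is nonnegative. By (6), $wp_i^2\le Y'_{ij}p_i\le2nG$. Since $X_{ij}=X'_{ij}+\alpha p_i$,

$$Y'_{ij}(Z-X)_{ij}\le w|p_i|\,|(Z-X)_{ij}|+wp_i^2+Y'_{ij}p_i\lesssim\sqrt{wG}\,|(Z-X)_{ij}|+G.$$

If $(i,j)\in V$, then $Y'_{ij}=wp_i$, so $|Y'_{ij}|\lesssim\sqrt{wG}$. Now (10) gives (a).

Consider BCGD-E. Let $X^{(j)}$ be the iterate after the last selection of column $j$, with inverse $Y^{(j)}$. Optimality gives

$$Y^{(j)}_{ij}(Z-X^{(j)})_{ij}\le0\ \ \forall i,\qquad Y^{(j)}_{ij}=0\ \ \text{if }(i,j)\in V. \tag{11}$$

Together with (10), this proves (a) and (b).

For (c), take any $i$ and $j$. By (11),

$$Y^{(j)}_{ij}(Z-X)_{ij}\le Y^{(j)}_{ij}(X^{(j)}-X)_{ij}.$$

The right side vanishes unless column $i$ is selected after the last selection of $j$. In that case $X_{ij}=X^{(i)}_{ij}$. Applying (11) to column $i$ with $Z=X^{(j)}$ bounds the right side by

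$$(Y^{(j)}-Y^{(i)})_{ij}(X^{(j)}-X)_{ij}\lesssim\sqrt G\,|X^{(j)}-X|_0.$$

A step $\Delta$ in column $l$ satisfies $|\Delta|_0^2\le2\kappa Y_{ll}\,d^TYd\le\kappa\|\Delta\|_X^2\lesssim\kappa G$, by (7), (10), and Lemma 2.1. Summing over $i$, we obtain

$$\mathbf e_j^TY^{(j)}(Z-X)\mathbf e_j\lesssim\sqrt\kappa\,G.$$

By (10), replacing $Y^{(j)}$ by $Y$ changes the left side by $\lesssim\sqrt G\,|Z-X|_1$. Summing over $j$ proves (c). ∎

The next lemma is where the pattern enters. We state it for subgraphs because Section 4 needs that form.

**Lemma 3.2** *Suppose that $G\le c_0$. Let $\Gamma'$ be obtained from $\Gamma$ by deleting a possibly empty set of edges, and let $D$ be symmetric and supported on the edges of $\Gamma'$.*

**(a)** *If $\Gamma'$ is stress-free, then $|\langle Y,D\rangle|\lesssim\sqrt G\,|D|_1$ for both methods.*

**(b)** *If $\Gamma'$ is of type I, then $|\langle Y,D\rangle|\lesssim\sqrt G\,|D|_2$ for both methods.*

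**(c)** *If $\Gamma'$ is split, then $|\langle Y,D\rangle|\lesssim\sqrt G\,|D|_2$ for BCGD-E.*

**Proof.** Lemma 3.1(a) gives $|\langle Y,D\rangle|\lesssim\sqrt G\,|D|_0$. In particular, we may assume $G>0$ and $D\ne0$.

(a) There is $c>0$ with the following property. If $A\succeq0$ has unit diagonal and $|A_{ij}|\le c$ on the edges of $\Gamma'$, then $\|A^{1/2}W\|\ge c\|W\|$ for all symmetric $W$ supported on those edges. Otherwise, a cluster point of counterexamples with $\|W\|=1$ and $c\to0$ would be a stress. For small $c_0$ the property applies to $A=\hat Y$, and it gives $|D|_0\lesssim|D|_1$.

(b) Let $U$ be the clique. For small $c_0$, Lemma 3.1(a) gives $\hat Y_{UU}\succeq I/2$. Since $D$ is supported on $U\times U$, we have $|D|_2\ge|D|_0/2$.

(c) Partition the vertices of $\Gamma'$ into a clique $U$ and an independent set $K$. For $Z\succ0$ and $i\notin J$, let

$$s_i(Z,J)=Z_{ii}-Z_{iJ}Z_{JJ}^{-1}Z_{Ji}.$$

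This Schur complement is nonincreasing in $J$, and

$$\det Z=\det Z_{KK}\prod_{i\in U}s_i\big(Z,\ K\cup\{l\in U\mid l<i\}\big).$$

For $i\in U$, let $J_i\subseteq K$ consist of the other vertices not adjacent to $i$, and put $s_i=s_i(X,J_i)$. Adding $D$ changes neither $X_{KK}$ nor $s_i$. Hence, if $X+D\succ0$,

$$\det(X+D)\le\det X_{KK}\prod_{i\in U}s_i,\qquad\det X\ge\det X_{KK}\prod_{i\in U}Y_{ii}^{-1}.$$

By block inversion, $1/s_i$ is the minimum of $(\mathbf e_i-u)^TY(\mathbf e_i-u)$ over $u$ supported on the neighbours of $i$ in $\Gamma'$. Lemma 3.1(b) shows that this minimum is at least $(1-CG)Y_{ii}$. Therefore $f(X)-f(X+D)\lesssim G$.

Scale $D$ so that $|D|_2=\sqrt G\le1/2$. By (5),

$$\langle Y,D\rangle=f(X)-f(X+D)+\psi(X,D)\lesssim G=\sqrt G\,|D|_2.$$

The same argument applies to $-D$. ∎

The following theorem gives the upper bounds for the two methods.

**Theorem 3.1** *Apply BCGD-D or BCGD-E to any instance under the Gauss-Seidel rule. Let $q$ be the corresponding exponent in Table 1, and let $0<\epsilon\le1$. Then $e^k\le\epsilon$ whenever*

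$$k\ge C\Big(\kappa^q\big(e^0+\log(2/\epsilon)\big)+\frac1\epsilon\Big),$$

*where $C$ depends only on $n$, $V$, and $T$. The term $1/\epsilon$ can be omitted if $\rho=0$. It can also be omitted for BCGD-D on type IV, and for BCGD-E on types III and IV.*

**Proof.** Consider a window ending at $X$, with error $\varepsilon=f(X)-f(X^*)$. Put

$$D=X^*-X,\qquad\gamma=\langle Y,D\rangle,\qquad t=|D|_2.$$

Since $\psi(X,D)=\gamma-\varepsilon$, we have $\varepsilon\le\gamma$ and $t\le2\gamma+\sqrt{2\gamma}$. Suppose first that $G\le c_0$.

For BCGD-D with $q=2$, use Lemma 3.1(a). For BCGD-E with $q=1$, use Lemma 3.1(c). In both cases, (9) gives

$$\gamma\lesssim\sqrt G\,\kappa^{q/2}(\sqrt\gamma+\gamma)+\sqrt\kappa\,G,$$

and hence

$$G\gtrsim\kappa^{-q}\min\{\varepsilon,1\}. \tag{12}$$

In the remaining cases, write $D=D_V+D_B$, where $D_V$ is supported on $V$ and $D_B$ off $V$. Apply Lemma 3.2 to $D_V$ and Lemma 3.1(a) to $D_B$. By (9), $|D_V|_{2-q}\le\kappa^{q/2}t+n|D_B|_0$. Thus

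$$\gamma\lesssim\sqrt G\,\big(\kappa^{q/2}t+|D_B|_0\big)+G. \tag{13}$$

If $\rho=0$, then $D_B=0$, and (12) follows again.

For general $\rho$, let $Y^*=(X^*)^{-1}$. The optimality conditions of (2) give

$$n=\langle Y^*,X^*\rangle=\langle Y^*,S\rangle+\rho\sum_{i,j}|Y^*_{ij}|\ge\rho\operatorname{tr}Y^*.$$

Since $X^*\preceq(1+t)X$, we have $Y\preceq(1+t)Y^*$. Therefore $|D_B|_0\le2\rho\operatorname{tr}Y\le2n(1+t)$. Now (13) gives $\gamma\lesssim\sqrt G\,\big(1+\kappa^{q/2}(\sqrt\gamma+\gamma)\big)$, and so

$$G\gtrsim\min\{\varepsilon^2,\ \kappa^{-q}\varepsilon,\ \kappa^{-q}\}. \tag{14}$$

Both (12) and (14) also hold when $G>c_0$.

Divide the iterations into consecutive windows. By (14), the number ending with error above one is $\lesssim\kappa^qe^0$. For $a\le1$, all but the first of the windows ending with error in $(a,2a]$ also start in that interval. Their number is therefore $\lesssim\kappa^q+1/a$, and it is $\lesssim\kappa^q$ when (12) holds. Summing over $a=\epsilon,2\epsilon,4\epsilon,\dots$ completes the proof. ∎

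The next proposition bounds the length of the shortest row-column sequence. Its construction uses $X^*$, so it is an existence statement and not an algorithm.

**Proposition 3.1** *If $e^0\le1$, then some row-column sequence reaches $X^*$ from $X^0$ in $O(n^2\sqrt\kappa)$ steps.*

**Proof.** Let $D=X^*-X^0$. Optimality gives $\psi(X^*,-D)\le e^0\le1$. By (5) and the eigenvalue formula for $\psi$, we have $\|D\|_{X^*}\le4$ and $X^0\succeq X^*/8$. Hence $\|D\|_X\le32$ for every $X$ on the segment $[X^0,X^*]\subseteq\mathcal X^0$.

Write $D=\sum_jD_j$, where $D_j=(D\mathbf e_j\mathbf e_j^T+\mathbf e_j\mathbf e_j^TD)/2$. With the norms taken at any such $X$, (9) gives $\|D_j\|_X\le|D|_1\le32\sqrt\kappa$.

Let $M=\lfloor32n\sqrt\kappa\rfloor+1$. Add $D_1/M,\dots,D_n/M$ in turn, and repeat this $M$ times. Each entry moves monotonically between two feasible values. Each iterate has local distance less than one from a point of the segment, so it is positive definite. ∎

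## 4 Iteration Complexity: Lower Bounds

In this section, we construct instances that match the upper bounds. Each has a quantity $\varphi$ that must fall by a constant but changes little in one step.

We start from a matrix $R\succ0$ whose inverse vanishes on $V$, and a symmetric $D^0$ supported on $V$ with $\|D^0\|_R\le1/2$. Set

$$X^0=R+D^0,\qquad S=X^0-\rho I. \tag{15}$$

The following lemma shows that $R$ controls the level set and approximates the solution.

**Lemma 4.1** *Suppose that $\omega:=2\rho\sum_{i,j}|(R^{-1})_{ij}|\le10^{-4}$. Then $S\succ0$, $e^0\le1$, and $R/3\preceq X\preceq2R$ on $\mathcal X^0$. Every feasible $X$ with error at most $10^{-3}$ satisfies $\|X-R\|_R\le1/20$. If $\rho=0$, then $X^*=R$.*

**Proof.** We have $X^0\succeq R/2$ and $\rho\le10^{-4}\lambda_{\min}(R)$, so $S\succ0$. The matrix $R$ is feasible, and $|\langle R^{-1},X-R\rangle|\le\omega$ for every feasible $X$. Thus $f(X)-f(R)$ differs from $\psi(R,X-R)$ by at most $\omega$, and

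$$f(R)-\omega\le f(X^*)\le f(R).$$

Also $f(X^0)-f(R)=\psi(R,D^0)\le1/4$. Hence $e^0\le1$, and $\psi(R,X-R)<0.26$ on $\mathcal X^0$. The function $\mu-\log(1+\mu)$ exceeds $0.26$ outside $[-2/3,1]$, which gives the semidefinite bounds. Finally, error at most $10^{-3}$ implies $\psi(R,X-R)\le0.0011$, and (5) gives $\|X-R\|_R\le1/20$. ∎

In the following examples, $\delta>0$ is sufficiently small and $0\le\rho\le\delta^2$.

**Example 1 (a stress).** Let $(A,W)$ be a stress with $\|W\|=1$. Let $\mathcal W$ be the space of symmetric $Z$ supported on $V$ with $AZ=0$, and let $\Pi$ be the orthogonal projection onto $\mathcal W$. Set

$$R=(A+\delta I)^{-1},\qquad D^0=\frac{W}{2\delta},\qquad\varphi(X)=\delta\,\|\Pi(X-R)\|.$$

For $Z\in\mathcal W$, we have $R^{-1/2}ZR^{-1/2}=\delta Z$ and $R^{1/2}ZR^{1/2}=Z/\delta$. Hence $\|D^0\|_R=\varphi(X^0)=1/2$ and $\varphi(X)\le\|X-R\|_R$.

The other examples use two disjoint lists of vertices, $B_1=(1,2)$ and $B_2$, in which consecutive vertices are not adjacent in $\Gamma$. Put $r=1-\delta$. On each list $B_l$, let $R$ have the block $R_l=(r^{|s-s'|})$, indexed by positions $s,s'$ in the list. Elsewhere let $R$ agree with the identity.

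Each $R_l^{-1}$ is tridiagonal with absolute row sums at most $2/\delta$, so $R^{-1}$ vanishes on $V$. For lists of length one, two, and three,

$$\mathbf 1^TR_l^{-1}\mathbf 1=1,\quad\frac2{1+r},\quad\frac{3-r}{1+r},$$

respectively. These values tend to one as $\delta\to0$. The matrix $D^0$ will consist of a block $M$ in $B_1\times B_2$ and its transpose, so that $\|D^0\|_R^2=2\operatorname{tr}(R_1^{-1}MR_2^{-1}M^T)$.

**Example 2 (an induced $P_3$ or $C_4$).** Label the subgraph so that its edges are all the pairs between $B_1$ and $B_2$, where $B_2=(3)$ or $B_2=(3,4)$. Set

$$M=\tfrac14\mathbf 1\mathbf 1^T,\qquad\varphi(X)=|X_{13}|.$$

Then $\|D^0\|_R^2\to1/8$ and $\varphi(X^0)=1/4$. By (4), $\varphi(X)\le\|X-R\|_R$.

**Example 3 (an induced $2K_2$ or $C_5$).** Label the subgraph so that its complement is the cycle $1,2,3,4$ or the cycle $1,2,3,5,4$. Take $B_2=(3,4)$ or $B_2=(3,5,4)$, respectively. Let $a=(\frac12,-\frac12)^T$, and let $b=a$ or $b=(\frac12,0,-\frac12)^T$. Set

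$$M=\frac{\sqrt\delta}{4}\big(a\mathbf 1^T+\mathbf 1b^T\big),\qquad\varphi(X)=\frac{|X_{13}|}{\sqrt\delta}.$$

The entries at $(1,4)$ and $(2,3)$ vanish, so $D^0$ is supported on $V$. The vectors $a$ and $b$ are orthogonal to $\mathbf 1$, and they are eigenvectors of $R_1$ and $R_2$ with eigenvalues at least $\delta$. Hence $\|D^0\|_R^2\le1/8+o(1)$. Also $\varphi(X^0)=1/4$. Applying (4) to $\mathbf e_1$ and $\mathbf e_3-\mathbf e_4$, and using $|X_{14}|\le\rho$, gives

$$\varphi(X)\le2\|X-R\|_R+\rho/\sqrt\delta.$$

Lemma 4.1 applies to all three examples for small $\delta$, and it yields $\kappa\lesssim1/\delta$. Moreover,

$$\varphi(X^0)\ge\tfrac14,\qquad\varphi(X^k)\le\tfrac18\ \text{ whenever }e^k\le10^{-3}. \tag{16}$$

The next lemma bounds the change of $\varphi$ in one step.

**Lemma 4.2** *Let $\nu=|\varphi(X+\Delta)-\varphi(X)|$, and let $g$ be the decrease of $f$ in this step.*

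**(a)** *In Example 1, every step of BCGD-D has $\nu\le4\delta\sqrt g$.*

**(b)** *In Example 2, every step of BCGD-D has $\nu\le4\sqrt{\delta g}$.*

**(c)** *In Example 2 with $C_4$, and in Example 3, every step of a row-column sequence has*

$$\nu\le6\sqrt\delta\,\min\{2,\|\Delta\|_X\}+2\rho/\sqrt\delta.$$

**Proof.** On $\mathcal X^0$ we have $Y\succeq R^{-1}/2$. In Example 1 this gives $Y_{ii}\ge1/2$, so (6) yields $\|\Delta\|^2\le16g$. In Example 2 it gives $Y_{11}Y_{33}\ge1/(8\delta)$, so (6) yields $\Delta_{13}^2\le16\delta g$. This proves (a) and (b).

For (c), put $u=\mathbf e_1-\mathbf e_2$ and $v=\mathbf e_3-\mathbf e_4$. Let $Z$ be feasible. Its diagonal entries are at most one. For consecutive vertices $i,i'$ of a list, the constraints give

$$(\mathbf e_i-\mathbf e_{i'})^TZ(\mathbf e_i-\mathbf e_{i'})\le2\delta+2\rho\le3\delta.$$

Thus $u^TZu\le3\delta$ and, by the triangle inequality, $v^TZv\le12\delta$.

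Put $m=\min\{2,\|\Delta\|_X\}$. Apply either (4), or the Cauchy-Schwarz inequality to $X$ and $X+\Delta$ separately. We obtain

$$|u^T\Delta\mathbf e_3|\le\sqrt{3\delta}\,m,\qquad|\mathbf e_1^T\Delta v|\le\sqrt{12\delta}\,m,\qquad|u^T\Delta v|\le6\delta m.$$

Only steps in columns 1 and 3 change $X_{13}$. In Example 2, $\Delta_{13}$ equals $u^T\Delta\mathbf e_3$ for a step in column 1, and $\mathbf e_1^T\Delta v$ for a step in column 3. In Example 3, $u^T\Delta v$ equals $\Delta_{13}-\Delta_{14}$ or $\Delta_{13}-\Delta_{23}$, respectively, and $|\Delta_{14}|,|\Delta_{23}|\le2\rho$. This proves (c). ∎

The following theorem places no restriction on the order of the columns.

**Theorem 4.1** *Fix $V$. There is $c>0$ such that, for every sufficiently large $\bar\kappa$ and every $\rho\in[0,c\bar\kappa^{-2}]$, each statement below holds on some instance with $S\succ0$, $X^0=S+\rho I$, $e^0\le1$, and $\kappa\le\bar\kappa$. Here $k$ is any index with $e^k\le10^{-3}$.*

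**(a)** *If $\Gamma$ has a stress, then BCGD-D requires $k\ge c\bar\kappa^2$.*

**(b)** *If $\Gamma$ is not of type I, then BCGD-D requires $k\ge c\bar\kappa$.*

**(c)** *If $\Gamma$ is not split, then every row-column sequence requires $k\ge c\sqrt{\bar\kappa}$. Every such sequence satisfying (3) requires $k\ge c\sigma\bar\kappa$. This includes BCGD-E, with $\sigma=1/4$.*

**Proof.** Take $\delta=C/\bar\kappa$, with $C$ large enough that $\kappa\le\bar\kappa$. Let $g_l$ be the decrease at step $l$. For a descent sequence, $\sum_{l<k}\sqrt{g_l}\le\sqrt{ke^0}\le\sqrt k$.

(a) In Example 1, (16) and Lemma 4.2(a) give $1/8\le4\delta\sqrt k$.

(c) The graph has an induced $C_4$, $2K_2$, or $C_5$, so Lemma 4.2(c) applies. Each step changes $\varphi$ by at most $14\sqrt\delta$, which proves the first assertion.

Under (3), we have $0\le\psi(X^l,\Delta^l)\le(1/\sigma-1)g_l$. By (5), $\min\{2,\|\Delta^l\|_{X^l}\}^2\le6g_l/\sigma$. Therefore

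$$\tfrac18\le6\sqrt{6k\delta/\sigma}+2k\delta^{3/2},$$

which implies $k\gtrsim\sigma/\delta$.

(b) A graph without an induced $P_3$ is a disjoint union of cliques. Hence $\Gamma$ has an induced $P_3$ or $2K_2$. In the first case, Lemma 4.2(b) gives $1/8\le4\sqrt{\delta k}$. In the second, use (c) and Lemma 2.1. ∎

**Remark 1** Part (a), with an additional factor $\sigma$, also holds for the version analyzed in [15, Section 5], which has identity scaling and Armijo stepsizes at most one. Its steps satisfy $\|\Delta\|^2\le\langle Y,\Delta\rangle\le g/\sigma$, and this replaces the bound $\|\Delta\|^2\le16g$ in Lemma 4.2(a).

The next theorem shows that the slow progress persists at every accuracy.

**Theorem 4.2** *Fix $V$, $T$, and one of the two methods, and suppose that its exponent is $q\ge1$. For every sufficiently large $\bar\kappa$, there is an instance with $\rho=0$, $X^0=S$, $e^0\le1$, and $\kappa\le\bar\kappa$ with the following property. Under the Gauss-Seidel rule, $e^k\le\epsilon\le10^{-3}$ implies $k\gtrsim\bar\kappa^q\log(1/\epsilon)$.*

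**Proof.** Use the instances of Theorem 4.1 with $\rho=0$, so that $X^*=R$. Let $\varepsilon_m$ and $\varphi_m$ be the error and the value of $\varphi$ after $m$ windows, and put $G_m=\varepsilon_{m-1}-\varepsilon_m$. By Lemmas 2.1 and 4.2 and by (5),

$$|\varphi_m-\varphi_{m-1}|\le C\delta^{q/2}\sqrt{G_m},\qquad\varphi_m^2\le C\varepsilon_m. \tag{17}$$

We claim that, after increasing $C$,

$$\varepsilon_m\le C\varphi_m^2+C\delta^{1-q}G_m. \tag{18}$$

This is immediate if $G_m>c_0$. Otherwise, let $X$ end the window and put $E=X-R$. Then $\|E\|_R\lesssim\sqrt{\varepsilon_m}$, and convexity gives $\varepsilon_m\le|\langle Y,E\rangle|$. We will write $E=E_s+E_f$, with both parts supported on $V$, so that

$$\|E_s\|_R\lesssim\varphi_m,\qquad|\langle Y,E_f\rangle|\lesssim\big(\delta^{1-q}G_m\varepsilon_m\big)^{1/2}. \tag{19}$$

Since $R^{-1}$ vanishes on $V$ and $X\succeq R/3$,

$$|\langle Y,E_s\rangle|=|\langle Y-R^{-1},E_s\rangle|\le3\|E\|_R\|E_s\|_R.$$

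Thus (19) implies (18).

In Example 1, take $E_s=\Pi E$, so that $\|E_s\|_R=\varphi_m$. The map $Z\mapsto A^{1/2}Z$ is injective on the symmetric matrices supported on $V$ and orthogonal to $\mathcal W$. Hence

$$\|E_f\|\lesssim\|A^{1/2}E_f\|=\|A^{1/2}E\|\le\delta^{-1/2}\|E\|_R.$$

Since $Y_{ii}\le3(1+\delta)$, Lemma 3.1(a) gives (19) with $q=2$.

In Examples 2 and 3, both methods preserve the block diagonal structure formed by $B_1\cup B_2$ and the remaining singletons. So $E$ is supported on the edges of the chosen induced subgraph. Let $E_s$ be the multiple of $D^0$ that agrees with $E$ at $(1,3)$. Then $\|E_s\|_R\le2\varphi_m$ and $\|E_f\|_R\lesssim\sqrt{\varepsilon_m}$, and $E_f$ avoids the edge $\{1,3\}$. There are three cases.

- For $P_3$ and $2K_2$, one edge remains, and Lemma 3.2(b) applies. These are the only cases used for BCGD-D.
- For $C_4$, a path on four vertices remains. It is split, and Lemma 3.2(c) applies.
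- For $C_5$, separate $E_f$ into its parts on the path $1,5,2,4$ and on the edge $\{3,4\}$. Since $R$ is block diagonal, the two parts are orthogonal in the inner product of $\|\cdot\|_R$. Lemma 3.2(c) applies to each.

The norms $\|\cdot\|_X$ and $\|\cdot\|_R$ are comparable by Lemma 4.1. This gives (19) with $q=1$, and so (18) holds.

Next let $L=\max\{2C,16\}$. We show that $\varepsilon_m\le L\varphi_m^2$ for all $m$. This holds for $m=0$ by (16). At a first failure, (18) gives $\varepsilon_m\le2C\delta^{1-q}G_m$, and hence $\varphi_m^2\le\delta^{1-q}G_m$. For small $\delta$, (17) then yields

$$\varphi_{m-1}^2-\varphi_m^2\le\big(2C\sqrt\delta+C^2\delta^q\big)G_m\le G_m/L.$$

Thus $\varepsilon_m\le L\varphi_{m-1}^2-G_m\le L\varphi_m^2$, a contradiction.

By (17) and the Cauchy-Schwarz inequality,

$$|\varphi_{m+l}-\varphi_m|\le C\delta^{q/2}\sqrt{l\varepsilon_m}\le C\delta^{q/2}\sqrt{lL}\ \varphi_m.$$

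Let $l=\lfloor1/(4C^2L\delta^q)\rfloor$. Then $\varphi_{m+l}\ge\varphi_m/2$, so $\varepsilon_{sl}\ge4^{-s}/(16C)$ for all $s$. This proves the theorem for $\epsilon$ below a constant independent of $\delta$. Theorem 4.1 covers the remaining $\epsilon\le10^{-3}$. ∎

## 5 Classification of Zero Patterns

In this section, we combine the bounds and identify the types of some common patterns.

Let $N(\bar\kappa,\epsilon)$ be the worst-case number of cyclic iterations needed to reach error $\epsilon$, over all instances with pattern $V$, $\rho\ge0$, $e^0\le1$, and $\kappa\le\bar\kappa$. Define $N_*(\bar\kappa,\epsilon)$ in the same way, using the shortest row-column sequence for each instance.

**Theorem 5.1** *Fix $V$, and let $q$ be the exponent of BCGD-D or BCGD-E in Table 1. The following hold for all sufficiently large $\bar\kappa$ and all $0<\epsilon\le10^{-3}$.*

**(a)** *If $q=0$, then $N\lesssim1/\epsilon$.*

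**(b)** *If $q\ge1$, then*

$$\bar\kappa^q\log(1/\epsilon)\ \lesssim\ N\ \lesssim\ \bar\kappa^q\log(1/\epsilon)+1/\epsilon.$$

*The last term can be omitted for BCGD-D on type IV, and for BCGD-E on types III and IV.*

**(c)** *If $\Gamma$ is split, then $N_*\lesssim1/\epsilon$. Otherwise $\sqrt{\bar\kappa}\lesssim N_*\lesssim\sqrt{\bar\kappa}$.*

**Proof.** Parts (a) and (b) follow from Theorems 3.1 and 4.2. Part (c) follows from (a) for BCGD-E, Proposition 3.1, and Theorem 4.1(c). ∎

The boundary between types III and IV is algebraic. The next proposition describes it combinatorially in two classes, the first of which includes all perfect graphs.

**Proposition 5.1** *A graph with a hole of even length has a stress. The converse holds for graphs with no hole of odd length, and for graphs with no $K_4$ minor.*

**Proof.** Assign two orthonormal vectors alternately to the vertices of an even hole, and further orthonormal vectors to all other vertices. Give the edges of the hole the weights $+1$ and $-1$ alternately, and all other edges weight zero. Then (8) holds.

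If a graph has a stress and no odd hole, then it has an even hole by Lemma 2.2.

Finally, take a smallest graph with no $K_4$ minor that has a stress but no even hole. By minimality, every column of $W$ is nonzero. A graph with no $K_4$ minor has a vertex $j$ of degree at most two [3]. By (8), $j$ has two neighbours $a$ and $b$, and $v_a=\pm v_b$. In particular, $a$ and $b$ are not adjacent. Changing the signs of $v_b$ and its weights if necessary, we have $v_a=v_b$ and $W_{aj}=-W_{bj}$. The vertices $a$ and $b$ have no other common neighbour, since it would create a hole of length four.

Contract the path $a,j,b$ to one vertex, give it the vector $v_a$, and keep all remaining weights. Adding the equations (8) at $a$ and $b$ shows that (8) still holds. Some remaining weight is nonzero, because (8) at $a$ needs a second weighted edge. By minimality, the contracted graph has an even hole. If this hole passes through the new vertex, replace that vertex by $a$, by $b$, or by the path $a,j,b$, according to the adjacencies of its two neighbours on the hole. In every case we obtain an even hole of the original graph, a contradiction. ∎

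**Corollary 5.1** *If the model is decomposable, that is, if the complement of $\Gamma$ is chordal, then $\Gamma$ is split or of type IV. The banded pattern $V=\{(i,j)\mid|i-j|>b\}$ is of type IV whenever $b\ge1$ and $n\ge b+4$. The proportion of all patterns that are of type IV tends to one as $n\to\infty$.*

**Proof.** The complement of a chordal graph has no induced $2K_2$ or $C_5$. If it is not split, it therefore has an induced $C_4$. In the banded pattern, the vertices $1,2,b+3,b+4$ induce $C_4$. In a uniformly random pattern, each of $\lfloor n/4\rfloor$ disjoint quadruples induces $C_4$ independently with probability $3/64$. ∎

## 6 Conclusions

We have determined, for each fixed zero pattern and a common penalty parameter, the worst-case power of the condition number for row-column methods on the dual covariance selection problem. For the diagonally scaled method of [15], the factor $\kappa^2$ is necessary exactly when the pattern has a stress. Exact column minimization attains the best exponent available to any row-column method with Armijo descent. The dependence on $\kappa$ can be removed by a row-column method exactly when the pattern is split.

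Several questions remain. We have not determined the sharp joint dependence on $n$ and $\kappa$, or the sharp dependence on $\epsilon$ in the cases where Theorem 3.1 retains the term $1/\epsilon$. Can a practical row-column method, necessarily violating (3) for any fixed $\sigma$, attain the order $\sqrt\kappa$ of Proposition 3.1? Finally, does every graph with a stress contain an even hole? A positive answer would make Table 1 entirely combinatorial.
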